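# On strong duality in linear completely positive programming: extended duals exist exactly up to order seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramana constructed an extended dual for semidefinite programming that satisfies strong duality without any constraint qualification. Kostyukova and Tchemisova did the same for copositive programming. We settle the corresponding question for completely positive programming: problems over $p\times p$ completely positive matrices admit an exact copositive dual of Ramana type if and only if $p\le 7$. For $p\le7$ we give the dual explicitly. For $p\ge8$, every dual of this type that satisfies weak duality, whatever its size, is infeasible for some problem with one linear constraint and optimal value zero. Copositive cubic forms, in contrast, give an exact dual for every $p$, and a single copositive quartic form gives one of polynomial size.

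## 1 Introduction

Linear *completely positive programming* is linear optimization over the cone generated by the matrices $xx^\top$ with $x\ge0$. By Burer's theorem [3], it contains nonconvex quadratic programming with continuous and binary variables. Bounds and sensitivity information for such problems come from the dual, which is a problem over the copositive cone. Burer's reformulations generally violate the Slater condition, and both duality gaps and non-attainment occur for them [4].

For semidefinite programming (SDP), Ramana [16, 17] removed these defects by an *extended dual*. This is an SDP, written down directly from the data, that satisfies strong duality without any constraint qualification (CQ). Pólik and Terlaky [15] and Pataki [14] studied how far the construction reaches, and Hu [9] recently obtained such a dual within second-order cone programming. Liu and Pataki [12] gave an exact dual for every conic problem in terms of a non-closed *facial reduction cone*. Their dual becomes explicit once that cone is represented by ordinary conic constraints.

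Kostyukova and Tchemisova [10, 11] used *immobile indices* to obtain an extended dual for problems over the copositive cone, with completely positive constraints only. This is notable because the copositive cone lies outside the class of nice cones treated in [14]. It suggests that the two cones can be exchanged, which would cover the problems arising from Burer's theorem. For $p\le4$ they can, since the completely positive cone is then semidefinite representable. To our knowledge, the question was open for every $p\ge5$.

We prove that the exchange is possible for $p\le7$ and impossible for $p\ge8$. The threshold is thus not the familiar one between orders four and five. It has the following origin. An orthant of dimension at most three has only simplicial sections, and eight coordinates are the fewest that can be split into two groups of four.

Several tools come from earlier work. Proposition 2 is a variant of Lemma 1 and the data modification procedure of [10]; see also [6]. Deriving certificates from a conic representation follows Gouveia, Parrilo and Thomas [7] and Scheiderer [19]. Real closed fields and the Horn form were used by Bodirsky, Kummer and Thom [2] to show that the copositive cone of order five has no semidefinite representation. The obstructions in [2, 19] concern semidefinite constraints. Here copositive constraints of any order are allowed.

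Section 2 defines extended duals and collects auxiliary facts. Section 3 constructs the dual for $p\le7$, and Section 4 proves nonexistence for $p\ge8$. Section 5 treats forms of higher degree, and Section 6 concludes.

## 2 Linear completely positive programming problem

Let $\mathcal S(p)$ be the space of real symmetric $p\times p$ matrices, with $A\bullet B=\operatorname{trace}(AB)$, and let $\mathcal P(p)$ be the positive semidefinite cone. Write $B[x]=x^\top Bx$ and
$$\mathcal{COP}^p=\{B\in\mathcal S(p):B[x]\ge0\ \ \forall x\in\mathbb R^p_+\},\qquad \mathcal{CP}^p=\operatorname{conv}\{xx^\top:x\in\mathbb R^p_+\}.$$
We denote the all-ones vector by $\mathbf e$, the unit vectors by $e_i$, the standard simplex of $\mathbb R^p$ by $\Delta_p$, and the entrywise product by $\circ$. For a subspace $L\subset\mathbb R^p$, put $L_+=L\cap\mathbb R^p_+$ and let $\Pi_L$ be the orthogonal projector onto $L$.

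Consider the problem
$$\inf\ C\bullet X\quad\text{s.t.}\quad A_j\bullet X=b_j,\ j=1,\dots,n,\quad X\in\mathcal{CP}^p, \tag{P}$$
and put $\mathcal A(y)=\sum_jy_jA_j$.

A *copositive shadow* is a set $\{\xi:\exists w,\ \mathcal B(\xi,w)\in\mathcal{COP}^N\}$, where $N$ is arbitrary and $\mathcal B$ is affine. Block diagonal matrices combine several copositive or linear constraints into one. Semidefinite constraints are also covered, since $A\in\mathcal P(p)$ if and only if $\left(\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right)$ is copositive.

**Definition.** An *extended dual* (a dual of Ramana type) of order $p$ is given by an integer $m$ and a copositive shadow $\mathcal D$, both depending only on $p$. It assigns to (P) the copositive problem
$$\sup_{\nu,\,y^1,\dots,y^m}\ \nu\quad\text{s.t.}\quad\big(\nu,\ C,\ \mathcal A(y^1),\,b^\top y^1,\ \dots,\ \mathcal A(y^m),\,b^\top y^m\big)\in\mathcal D. \tag{D}$$
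It satisfies *weak duality* if, for all $n$ and all data, $\nu\le C\bullet X$ for all feasible solutions of (D) and (P). It is *exact* if, in addition, (D) attains the optimal value of (P) whenever that value is finite.

Thus the dual may use any number of linear combinations of the primal constraints, any auxiliary variables, and cones of any size. The Lagrange dual has this form. So do the duals of [9, 10, 16, 17], each over its own family of cones, once the primal is written with equality constraints. Some rule on how the data enter is necessary: otherwise, maximizing $\nu$ subject to $\nu\le\operatorname{val}(\mathrm P)$ would count as an exact dual.

Let $\mathcal F^p_m$ be the set of $(Y_1,\dots,Y_m)\in\mathcal S(p)^m$ such that, for every $x\in\mathbb R^p_+$, the first nonzero number among $Y_1[x],\dots,Y_m[x]$, if there is one, is positive. Every face of $\mathcal{CP}^p$ is generated by the matrices $xx^\top$ it contains. Hence $\mathcal F_m^p$ is the facial reduction cone of $\mathcal{CP}^p$, and Theorems 1–3 of [12] give the following.

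**Proposition 1.** *Let $m=p(p+1)/2+1$. The problem*
$$\sup\ b^\top y^m\quad\text{s.t.}\quad b^\top y^k=0\ \ (k<m),\quad\big(\mathcal A(y^1),\dots,\mathcal A(y^{m-1}),\,C-\mathcal A(y^m)\big)\in\mathcal F^p_m \tag{1}$$
*satisfies weak duality with (P) and attains the optimal value of (P) whenever it is finite.*

A *zero* of $B\in\mathcal{COP}^N$ is a nonzero $\tau\ge0$ with $B[\tau]=0$. Since it minimizes $B[\cdot]$ on the orthant, $B\tau\ge0$, and $(B\tau)_j=0$ for $j\in\operatorname{supp}\tau$. In particular, a row of $B$ with zero diagonal entry is nonnegative.

For $\mathcal T\subset\mathbb R^N_+\setminus\{0\}$, put
$$\Omega(\mathcal T)=\{\sigma\in\Delta_N:\ \operatorname{supp}\tau\not\subset\operatorname{supp}\sigma\ \ \forall\tau\in\mathcal T\}.$$
This set is a union of faces of $\Delta_N$, so it is compact.

**Proposition 2.** *Let $B\in\mathcal S(N)$. If $B\tau\ge0$ for all $\tau\in\mathcal T$ and $B[\sigma]\ge0$ for all $\sigma\in\Omega(\mathcal T)$, then $B$ is copositive.*

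**Proof.** Use induction on the size of the support of $\sigma\ge0$. If $\sigma\neq0$ is not a multiple of a point of $\Omega(\mathcal T)$, there are $\tau\in\mathcal T$ and $\theta>0$ such that $\sigma'=\sigma-\theta\tau\ge0$ has smaller support. Then $B[\sigma]-B[\sigma']=\theta(\sigma+\sigma')^\top B\tau\ge0$. $\square$

We use the Farkas lemma in this form: a linear function that is nonnegative on $L_+$ coincides on $L$ with one that has nonnegative coefficients. For $J\subset\{1,\dots,N\}$, put
$$E_J(B)=\{\tau\in\mathbb R^N:\ \operatorname{supp}\tau\subset J,\ (B\tau)_j=0\ \ \forall j\in J\}.$$

**Proposition 3.** *For every $B\in\mathcal{COP}^N$ and every $J$ there is an entrywise nonnegative matrix $P$ with $B\tau=P\tau$ for all $\tau\in E_J(B)$.*

**Proof.** Every $\tau\in E_J(B)_+$ satisfies $B[\tau]=0$, hence $B\tau\ge0$. Apply the Farkas lemma to each row of $B$. $\square$

## 3 An extended dual problem for $p\le7$

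For a permutation $\pi$ of $\{1,\dots,p\}$, let
$$K_\pi=\{x:x_{\pi(1)}\ge\dots\ge x_{\pi(p)}\ge0\}=T_\pi\mathbb R^p_+,$$
where the $i$th column of $T_\pi$ is $e_{\pi(1)}+\dots+e_{\pi(i)}$. These cones cover $\mathbb R^p_+$, and the supports of the vectors in one cone are nested.

Consider the following constraints, for all $\pi$ and $k=1,\dots,m$, with $V_0^\pi=0$:
$$T_\pi^\top\big(Y_k+V^\pi_{k-1}+(V^\pi_{k-1})^\top-U^\pi_k\big)T_\pi\in\mathcal{COP}^p,\qquad\begin{pmatrix}U^\pi_k&V^\pi_k\\(V^\pi_k)^\top&D^\pi_k\end{pmatrix}\in\mathcal P(2p). \tag{2}$$

**Lemma 1** [Weak duality]. *If (2) holds, then $(Y_1,\dots,Y_m)\in\mathcal F^p_m$.*

**Proof.** Let $x\in K_\pi$. If $(V^\pi_{k-1})^\top x=0$, as is the case for $k=1$, then $Y_k[x]\ge U_k^\pi[x]\ge0$. If moreover $Y_k[x]=0$, then $U^\pi_k[x]=0$, and the semidefinite constraint gives $(V^\pi_k)^\top x=0$. The claim follows by induction. $\square$

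**Lemma 2.** *Let the subspace $L\subset\mathbb R^p$ be spanned by $L_+$, and let $Y[x]\ge0$ on $L_+$. Put*
$$Z=\{x\in L\cap K_\pi:Y[x]=0\},\qquad L'=\operatorname{span}Z.$$

*(a) The form $Y$ vanishes on $L'$.*

*(b) If $p\le7$, there are $\varepsilon>0$ and a matrix $V$ with columns in $L^\perp$ such that the form $Y+V+V^\top-\varepsilon\Pi_{L'^\perp}$ is nonnegative on $K_\pi$.*

**Proof.** (a) Choose $\bar x\in Z$ with the largest support $S$, and put $L_S=\{x\in L:\operatorname{supp}x\subset S\}$. The supports are nested, so $Z\subset L_S$. For $d\in L_S$ and small $|\theta|$ we have $\bar x+\theta d\in L_+$, whence $2\theta\,\bar x^\top Yd+\theta^2Y[d]\ge0$. Thus $Y$ is positive semidefinite on $L_S$. The set $H=\{d\in L_S:Y[d]=0\}$ is therefore a subspace, and it contains $L'$.

(b) Consider the bilinear form $g(x,d)=x^\top Yd$ on $L\times H$. It vanishes for $x\in L_S$. So it is a bilinear form on $\bar L\times H$, where $\bar L$ is the projection of $L$ to the coordinates outside $S$.

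This form is nonnegative on $\bar L_+\times H_+$. Indeed, if $x\in L$ is nonnegative outside $S$, then $x+\theta\bar x\in L_+$ for large $\theta$. Every $d\in H_+$ minimizes $Y$ on $L_+$, so $g(x,d)=g(x+\theta\bar x,d)\ge0$.

Both $\bar L$ and $H$ are spanned by their nonnegative vectors; for $H$ this follows from $\bar x\in H$. Since $p\le7$, one of them lies in a coordinate space of dimension at most three. Its nonnegative part is then an orthant or a pointed cone of dimension at most two, and so is generated by a basis.

Expanding $g$ in this basis gives $g(x,d)=\sum_i\varphi_i(x)\psi_i(d)$, where the linear functions $\varphi_i$ and $\psi_i$ are nonnegative on $\bar L_+$ and $H_+$, respectively. By the Farkas lemma, there is an entrywise nonnegative $p\times p$ matrix $P$ with
$$x^\top Yd=x^\top Pd\qquad\forall x\in L,\ d\in H.$$

Put $V=(P-Y)\Pi_H+\mu\Pi_{L^\perp}$ with $\mu>0$. Its columns lie in $L^\perp$. Let
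$$\widehat Y=Y+V+V^\top-\varepsilon\Pi_{L'^\perp},\qquad\mathcal T=T_\pi^{-1}Z\setminus\{0\}.$$
For $d\in Z$ we have $V^\top d=0$ and $\widehat Yd=Pd\ge0$. Hence $T_\pi^\top\widehat YT_\pi\tau\ge0$ for all $\tau\in\mathcal T$.

The compact set $T_\pi\Omega(\mathcal T)\subset K_\pi$ does not meet $Z$. At its points in $L$ we have $(Y+V+V^\top)[x]=Y[x]>0$, and at its other points $\Pi_{L^\perp}[x]>0$. By compactness, $\widehat Y$ is positive on this set when $\mu$ is large and $\varepsilon$ is small. Proposition 2 shows that $T_\pi^\top\widehat YT_\pi$ is copositive. $\square$

Given $(Y_1,\dots,Y_m)\in\mathcal F^p_m$ and $\pi$, define
$$L_0=\mathbb R^p,\qquad L_k=\operatorname{span}\{x\in L_{k-1}\cap K_\pi:Y_k[x]=0\}. \tag{3}$$
By induction and Lemma 2(a), the forms $Y_1,\dots,Y_{k-1}$ vanish on $L_{k-1}$, and consequently $Y_k$ is nonnegative on $(L_{k-1})_+$. This holds for every $p$.

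**Lemma 3** [Strong duality]. *If $p\le7$ and $(Y_1,\dots,Y_m)\in\mathcal F^p_m$, then (2) has a solution.*

**Proof.** Fix $\pi$. Lemma 2(b), applied to $L_{k-1}$ and $Y_k$, gives $V^\pi_{k-1}$ and $U^\pi_k=\varepsilon_k\Pi_{L_k^\perp}$ satisfying the first constraint in (2). Here $V_0^\pi=0$ because $L_0^\perp=\{0\}$. Put $V_m^\pi=0$. The columns of $V_k^\pi$ lie in the range of $U_k^\pi$, so the second constraint holds with $D^\pi_k=\varepsilon_k^{-1}(V_k^\pi)^\top V_k^\pi$. $\square$

Proposition 1 and Lemmas 1 and 3 give the following theorem.

**Theorem 1.** *Let $p\le7$. Then $\mathcal F^p_m$ is a copositive shadow for every $m$. Problem (1), with membership in $\mathcal F^p_m$ expressed by (2), is an exact extended dual of (P).*

## 4 Nonexistence of exact extended duals for $p\ge8$

Write $x=(u,v)\in\mathbb R^4\times\mathbb R^4$ and define
$$f(u)=u_1-u_2+u_3-u_4,\qquad\delta=\delta(v)=v_1-v_2,\qquad G(u,v)=u_2v_1+u_4v_4-u_3\delta,$$
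$$q(u,v)=(f(u)+\delta)^2+4G(u,v). \tag{4}$$
Let $F=\{u\in\mathbb R^4_+:f(u)=0\}$, a cone over a square, and let $F^\circ$ be the set of its positive vectors. The form $q$ is modelled on the Horn form [8]. On $F\times F$, the form $G$ is a version of the Clauser–Horne Bell functional [5].

**Proposition 4.** *(a) $q\ge0$ on $\mathbb R^4_+\times F$.*

*(b) There are no $\kappa>0$ and $\alpha,\beta\in\mathbb R^4$ such that $\kappa u^\alpha v^\beta\le G(u,v)$ on $F^\circ\times F^\circ$.*

**Proof.** (a) For $\delta\le0$ this follows from (4). On $F$ we have $\delta=v_4-v_3$, so
$$q=(f(u)-\delta)^2+4(u_1\delta+u_2v_2+u_4v_3),$$
which settles the case $\delta\ge0$.

(b) Suppose the inequality holds. Scaling gives $\sum\alpha_i=\sum\beta_i=1$. With indices modulo 4, we have $G(e_i+e_{i+1},v)=v_i$ for $v\in F$. Take
$$u=e_i+e_{i+1}+\varepsilon\mathbf e,\qquad v=e_{i+1}+2e_{i+2}+e_{i+3}+\varepsilon\mathbf e.$$
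Then $G(u,v)=O(\varepsilon)$, so $\alpha_{i+2}+\alpha_{i+3}+\beta_i\ge1$. Summing over $i$ gives $3\ge4$. $\square$

For positive $t\in\mathbb R^8$, define $A_t,C_t\in\mathcal S(8)$ by $A_t[t\circ x]=f(v)^2$ and $C_t[t\circ x]=q(x)$. For $p>8$, border them with zeros. By Proposition 4(a), the problem
$$\inf\ C_t\bullet X\quad\text{s.t.}\quad A_t\bullet X=0,\quad X\in\mathcal{CP}^p \tag{5}$$
has optimal value zero. We show that no extended dual handles all these problems.

The first lemma turns a copositive shadow into a certificate of nonnegativity, using the immobile indices of the system that defines the shadow.

**Lemma 4.** *Let $\mathcal G\subset\mathcal S(p)^2$ be a copositive shadow such that*
$$(U,Q)\in\mathcal G,\quad x\ge0,\quad U[x]=0\quad\Longrightarrow\quad Q[x]\ge0. \tag{6}$$
*Then there is a semialgebraic map $z:\mathbb R^p_+\to\mathbb R^N_+$ with the following property. For every $(U,Q)\in\mathcal G$ there is $B\in\mathcal{COP}^N$ such that $Q[x]=B[z(x)]$ whenever $x\ge0$ and $U[x]=0$.*

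**Proof.** Let $\mathcal G$ be defined by $\mathcal B(\xi)\in\mathcal{COP}^r$, where $\xi=(U,Q,w)$. Fix $x\ge0$, and let $\Xi_x$ be the convex set of solutions $\xi$ with $U[x]=0$.

Suppose $\Xi_x\ne\emptyset$, and take $\bar\xi$ in its relative interior. For each set $J$ that is the support of a zero of $\mathcal B(\bar\xi)$, choose one such zero $\tau_J$. Let $\mathcal T$ be the set of chosen zeros. The affine function $\mathcal B(\xi)[\tau_J]$ is nonnegative on $\Xi_x$ and vanishes at $\bar\xi$, so it vanishes on $\Xi_x$. That is, $\tau_J$ is an immobile index. By Proposition 2, $\Xi_x$ is the solution set of
$$U[x]=0,\qquad\mathcal B(\xi)\tau_J\ge0\ \ (\tau_J\in\mathcal T),\qquad\mathcal B(\xi)[\sigma]\ge0\ \ (\sigma\in\Omega(\mathcal T)).$$

The first two groups consist of finitely many linear constraints. The last group has a compact index set and holds strictly at $\bar\xi$. By (6), $\gamma=\inf_{\Xi_x}Q[x]$ is nonnegative. Conic duality, for which the Slater condition is needed only on the nonpolyhedral constraints (see [18, Theorem 20.2]), gives nonnegative vectors $\sigma_i$ and $\lambda_J$ with
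$$Q[x]=\gamma+\sum_{i=1}^{r(r+1)/2}\mathcal B(\xi)[\sigma_i]+\sum_J\lambda_J^\top\mathcal B(\xi)\tau_J,\qquad\tau_J\in E_J(\mathcal B(\xi)),\qquad\forall\xi\in\Xi_x. \tag{7}$$
The number of vectors $\sigma_i$ is bounded by Carathéodory's theorem. Put $\tau_J=\lambda_J=0$ for all other $J\subset\{1,\dots,r\}$. If $\Xi_x=\emptyset$, condition (7) is vacuous.

Condition (7) is semialgebraic in $x$ and the nonnegative data $(\gamma,\sigma_i,\lambda_J,\tau_J)$. By semialgebraic choice, these data can be taken to be semialgebraic functions of $x$. Put
$$z(x)=\big(\sqrt\gamma,\ (\sigma_i)_i,\ (\lambda_J,\tau_J)_J\big).$$

Now fix $\xi=(U,Q,w)$ with $\mathcal B(\xi)$ copositive. Let $P_J$ be given by Proposition 3 for $\mathcal B(\xi)$ and $J$; it does not depend on $x$. Replacing $\mathcal B(\xi)\tau_J$ by $P_J\tau_J$ turns the right side of (7) into a fixed copositive form in $z(x)$. $\square$

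The next lemma restricts the representations of $q$ as a copositive form in monomials with rational exponents.

**Lemma 5.** *Let $I\subset\mathbb Q^5$ be finite. Let $M(v)=(M_{ab}(v))_{a,b\in I}$ be a copositive matrix depending analytically on $v\in F^\circ$, such that*
$$\sum_{a,b\in I}M_{ab}(v)\,w^{a+b}=q(u,\rho v)\qquad\forall w=(u,\rho)>0. \tag{8}$$
*Then the function*
$$h(u,v)=\sum_{a_5=b_5=1/2}M_{ab}(v)\,(u,1)^{a+b},\qquad u>0,\ v\in F^\circ, \tag{9}$$
*is nonnegative and does not depend on $u_1$.*

**Proof.** Nonnegativity follows from copositivity. Put $\ell(a)=a_2+a_3+a_4$. For $v\in F^\circ$ with $\delta(v)<0$ and for $u_2,u_3,u_4>0$, consider the points
$$w(\varepsilon)=(-\delta,\ \varepsilon u_2,\ \varepsilon u_3,\ \varepsilon u_4,\ 1),\qquad\varepsilon\downarrow0. \tag{10}$$
By (4), the right side of (8) is $O(\varepsilon)$ at these points.

*Step 1: if $a\notin\Delta_5$, then $M_{aa}\equiv0$.* Fix $v$ and let $I_+=\{a:M_{aa}(v)>0\}$. The other rows of $M(v)$ are nonnegative, so the part of the sum (8) indexed by $I_+\times I_+$ is at most $q(u,\rho v)$.

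If $I_+\not\subset\Delta_5$, there is $g\in\mathbb R^5$ such that $g^\top a$ has a unique maximizer $a^*$ on $I_+$ and $g^\top a^*>\max_ig_i$. Put $w_i=\theta^{g_i}$ and let $\theta\to\infty$. The partial sum grows like $\theta^{2g^\top a^*}$, whereas $q(u,\rho v)=O(\theta^{2\max g_i})$. This is a contradiction.

*Step 2: if $a\in\Delta_5$, $a_5=1/2$ and $a_1>0$, then $M_{aa}\equiv0$.* Fix $v$ with $\delta(v)<0$. Let $M'$ be the principal submatrix of $M(v)$ indexed by $I\cap\Delta_5$, and let $\chi=(w(\varepsilon)^b)_{b\in I\cap\Delta_5}$. By Step 1 the omitted rows are nonnegative, so $0\le M'[\chi]=O(\varepsilon)$.

Since $\ell(a)<1/2$, the vectors $\chi\pm\varepsilon^{1/2}e_a$ are nonnegative for small $\varepsilon$. Copositivity gives
$$2\varepsilon^{1/2}\,|(M'\chi)_a|\le M'[\chi]+\varepsilon M_{aa}(v)=O(\varepsilon).$$
Hence the coefficient of $\varepsilon^{\ell(a)}u_2^{a_2}u_3^{a_3}u_4^{a_4}$ in $(M'\chi)_a$ is zero:
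$$\sum_bM_{ab}(v)\,(-\delta(v))^{b_1}=0. \tag{11}$$
The sum is over those $b\in I\cap\Delta_5$ with $b_i=a_i$ for $i=2,3,4$. Such a $b$ is determined by $b_1\in[0,1]$, and $0<a_1\le1/2$. So $b_1-a_1$ is an integer only for $b=a$.

Apply (11) at $v(\theta)=\mathbf e+\theta(v-\mathbf e)$, $0<\theta\le1$, where $\delta(v(\theta))=\theta\delta(v)$. The functions $M_{ab}(v(\theta))$ are analytic on $[0,1]$. Expand (11) at $\theta=0$ and collect the powers with exponents in $a_1+\mathbb Z$. This gives $M_{aa}(v(\theta))\equiv0$. Thus $M_{aa}$ vanishes where $\delta<0$, and by analyticity on all of $F^\circ$.

*Step 3: if $a_5=b_5=1/2$ and $M_{ab}\not\equiv0$, then $a_1+b_1=0$.* If neither $M_{aa}$ nor $M_{bb}$ vanishes identically, Steps 1 and 2 give $a_1=b_1=0$.

Otherwise, say $M_{aa}\equiv0$, so that row $a$ is nonnegative. By analyticity there is $v$ with $\delta(v)<0$ and $M_{ab}(v)>0$. Deleting row and column $a$ leaves a copositive matrix, so
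$$2M_{ab}(v)\,w^{a+b}\le q(u,\rho v)\qquad\forall w>0.$$
Scaling $w$ shows that the coordinates of $a+b$ sum to 2, that is, $a_1+b_1+\ell(a+b)=1$. Letting $u_1\to0$ gives $a_1+b_1\ge0$. The points (10) give $\ell(a+b)\ge1$. Hence $a_1+b_1=0$. $\square$

**Lemma 6.** *There is no semialgebraic map $z:\mathbb R^8_+\to\mathbb R^N_+$ such that, for every positive $t\in\mathbb R^8$, some $B\in\mathcal{COP}^N$ satisfies*
$$B[z(t\circ x)]=q(x)\qquad\text{for all }x=(u,v)>0\text{ with }f(v)=0. \tag{12}$$

**Proof.** Suppose $z$ exists. We take $t$ in a non-Archimedean field, extract from $B$ a real matrix $M(v)$ as in Lemma 5, and show that its function $h$ equals $4G$.

*Step 1: passage to Hahn series.* For $\alpha=(\alpha',\alpha'')\in\mathbb Q^4\times\mathbb Q^4$, put
$$\omega(\alpha)=\alpha_5+\dots+\alpha_8,\qquad\bar\alpha=(\alpha',\omega(\alpha))\in\mathbb Q^5.$$
Order $\mathbb Q^8$ lexicographically by $(\omega(\alpha),\alpha_1,\dots,\alpha_8)$. Let $R$ be the field of Hahn series $\sum c_\alpha t^\alpha$ with real coefficients and well-ordered support in $\mathbb Q^8$. The sign of a series is that of its leading term, the term with the least exponent. Let $R'$ be the field of Hahn series in a further variable $s$, with rational exponents and coefficients in $R$.

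Both fields are real closed. We use the Tarski–Seidenberg principle [1]: embeddings of real closed fields preserve first-order statements. In particular, $z$ extends to $R$ and $R'$ and commutes with embeddings that fix $\mathbb R$. An element is *finite* if its absolute value is bounded by a real number. It then differs by an infinitesimal, written $o(1)$, from a unique real number, its *standard part*.

From now on $t=(t^{e_1},\dots,t^{e_8})\in R^8$. There is a matrix $B=\sum_\eta B_\eta t^\eta$ over $R$ that is copositive and satisfies (12), both over $R$ and over $R'$. Write $z(t)=\sum_\alpha z_\alpha t^\alpha$ with $z_\alpha\in\mathbb R^N$.

For real $x=(u,v)>0$, the termwise substitutions $t^\alpha\mapsto x^\alpha t^\alpha$ and $t^\alpha\mapsto s^{\omega(\alpha)}x^\alpha t^\alpha$ are field embeddings fixing $\mathbb R$. The second is well defined because $\omega$ is monotone. Therefore
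$$z(t\circ(u,v))=\sum_\alpha x^\alpha z_\alpha t^\alpha,\qquad z(t\circ(u,sv))=\sum_\alpha s^{\omega(\alpha)}x^\alpha z_\alpha t^\alpha. \tag{13}$$
Discard the coordinates of $z(t)$ that are zero, together with the corresponding rows and columns of $B$. The $j$th coordinate then has a leading term $c_jt^{\alpha(j)}$ with $c_j>0$.

*Step 2: the matrix $M(v)$.* For $v\in F^\circ$ and real weights $\lambda=(\lambda_a)_{a\in\mathbb Q^5}$, we have
$$B\Big[\sum_\alpha\lambda_{\bar\alpha}\,v^{\alpha''}z_\alpha t^\alpha\Big]=\sum_\gamma M^\gamma(v)[\lambda]\;t^\gamma,\qquad M^\gamma_{ab}(v)=\sum_{\substack{\alpha+\beta+\eta=\gamma\\ \bar\alpha=a,\ \bar\beta=b}}v^{\alpha''+\beta''}\,z_\alpha^\top B_\eta z_\beta. \tag{14}$$
As in any product of Hahn series, the exponents $\gamma$ that occur form a well-ordered set, and each comes from finitely many triples $(\alpha,\beta,\eta)$. So each $M^\gamma(v)$ is a finite real symmetric matrix, analytic in $v$.

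Take $\lambda_a=w^a$ with real $w=(u,\rho)>0$. By (13), the vector in (14) is $z(t\circ(u,\rho v))$. By (12), $M^0$ satisfies (8), and $M^\gamma(v)[(w^a)_a]=0$ for $\gamma\ne0$.

Let $\gamma_0\le0$ be the least exponent with $M^{\gamma_0}\not\equiv0$ on $F^\circ$. For arbitrary positive weights $\lambda$, each coordinate of the vector in (14) has a positive leading coefficient. The left side of (14) is then nonnegative, so $M^{\gamma_0}(v)$ is copositive for every $v\in F^\circ$.

If $\gamma_0<0$, the positive vectors $(w^a)_a$ are zeros of $M^{\gamma_0}(v)$ and hence lie in its kernel. They span the whole space, because distinct monomials are linearly independent. This forces $M^{\gamma_0}\equiv0$, a contradiction.

Thus $\gamma_0=0$, and $M=M^0$ satisfies the assumptions of Lemma 5. Let $h$ be given by (9), and put
$$\mu(x)=\sum_{\omega(\alpha)=1/2}x^\alpha z_\alpha t^\alpha.$$
Use (14) with $\lambda_a=(u,1)^a$ if $a_5=1/2$ and $\lambda_a=0$ otherwise. It gives
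$$B[\mu(x)]=h(u,v)+o(1). \tag{15}$$

*Step 3: $h=4G$ on $F^\circ\times F^\circ$.* Let $J=\{j:\omega(\alpha(j))<1/2\}$. Proposition 3, transferred to $R$, gives a nonnegative matrix $P$ over $R$ with $B\tau=P\tau$ on $E_J(B)$. This identity remains valid over $R'$.

Fix $x=(u,v)\in F^\circ\times F^\circ$ and put $\zeta=z(t\circ(u,sv))$. By (4) and (12),
$$B[\zeta]=4sG(u,v)+s^2\delta^2. \tag{16}$$
Let $\tau$ be the part of $\zeta$ containing the powers of $s$ below $1/2$. Then $\operatorname{supp}\tau=J$, and $\zeta-\tau$ equals $s^{1/2}\mu(x)$ plus higher powers of $s$.

For $j\in J$ the vectors $\zeta\pm s^{1/2}e_j$ are nonnegative, so
$$2s^{1/2}\,|(B\zeta)_j|\le B[\zeta]+sB_{jj}.$$
By (16), $(B\zeta)_j$ contains no power of $s$ below $1/2$. Since $B$ does not involve $s$, this means $(B\tau)_j=0$. Hence $\tau\in E_J(B)$, $B[\tau]=0$, and
$$B[\zeta]=2\zeta^\top P\tau+B[\zeta-\tau].$$
Dividing by $s$ and using (15) and (16), we obtain
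$$4G(u,v)=h(u,v)+\sum_i\sum_{j\in J}2s^{-1}P_{ij}\zeta_i\tau_j+o(1). \tag{17}$$

The terms of the double sum are nonnegative, so each is finite. By (13),
$$\zeta_i=x^{\alpha(i)}\,c_i\,s^{\omega(\alpha(i))}t^{\alpha(i)}(1+o(1)),$$
and the same formula holds for $\tau_i$ when $i\in J$. The standard part of the term $(i,j)$ is therefore $\kappa_{ij}x^{\alpha(i)+\alpha(j)}$, with a real $\kappa_{ij}\ge0$ independent of $x$.

Since $h\ge0$, each of these monomials is at most $4G$ on $F^\circ\times F^\circ$. Proposition 4(b) gives $\kappa_{ij}=0$, and (17) yields $h=4G$ on $F^\circ\times F^\circ$.

*Final step.* Fix $v\in F^\circ$ with $\delta(v)>0$. By Lemma 5, $h(\cdot,v)$ is a nonnegative analytic function of $(u_2,u_3,u_4)>0$ alone. By Step 3, it equals $4(u_2v_1+u_4v_4-u_3\delta)$ on the open set $u_3<u_2+u_4$, and hence for all positive $u_2,u_3,u_4$. This expression is negative for large $u_3$, a contradiction. $\square$

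**Theorem 2.** *Let $p\ge8$. For every extended dual of order $p$ that satisfies weak duality, there is a positive $t\in\mathbb R^8$ such that the dual of problem (5) is infeasible, although (5) has optimal value zero. Moreover, $\mathcal F^p_m$ is not a copositive shadow for any $m\ge2$.*

**Proof.** No copositive shadow $\mathcal G$ satisfying (6) can contain, for every $t>0$, a pair $(\theta_tA_t,C_t)$ with $\theta_t\ge0$. Otherwise the map from Lemma 4, restricted to the first eight coordinates, would contradict Lemma 6.

The cone $\mathcal F_2^p$ satisfies (6) and contains every pair $(A_t,C_t)$. It is a linear section of $\mathcal F^p_m$, which proves the second assertion.

Given an extended dual satisfying weak duality, consider the copositive shadow
$$\mathcal G=\big\{(U,Q):\ \exists\,\nu,Y_1,\dots,Y_m,\quad U\pm Y_k\in\mathcal P(p)\ \ \forall k,\quad(\nu,Q,Y_1,0,\dots,Y_m,0)\in\mathcal D\big\}.$$
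Let $(U,Q)\in\mathcal G$, $x\ge0$ and $U[x]=0$. Then $Y_k[x]=0$ for all $k$. Consider problem (P) with objective $Q$ and constraints $Y_k\bullet X=0$. The matrices $\rho xx^\top$, $\rho>0$, are feasible for it, and $(\nu,e_1,\dots,e_m)$ is feasible for its dual. Weak duality gives $\nu\le\rho Q[x]$ for all $\rho>0$, so (6) holds.

If the dual of (5) has a feasible solution $(\nu,y^1,\dots,y^m)$, then $(\max_k|y^k|\,A_t,\ C_t)\in\mathcal G$. By the first paragraph, this fails for some $t$. $\square$

Theorems 1 and 2 together give the main result.

**Theorem 3.** *Linear programming over $\mathcal{CP}^p$ admits an exact extended dual if and only if $p\le7$.*

**Remark 1.** Compactness does not restore dual attainment. Add the constraint $\operatorname{trace}X=1$ to (5), which keeps the optimal value at zero. In the definition of $\mathcal G$, fix $\nu=0$ and replace each pair $(Y_k,0)$ by $(Y_k+\beta_kI_p,\beta_k)$ with $\beta_k$ free. The same proof, with $X=xx^\top/\|x\|^2$, shows that for some $t$ the dual does not attain the value zero.

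**Remark 2.** The two theorems meet in Lemma 2(b). At the zeros $(u,0)$, $u\in F^\circ$, of $q$, both $H_+$ and $\bar L_+$ are cones over squares, and $g=2G$. By Proposition 4(b), the nonnegative matrix $P$ used in that proof does not exist.

## 5 Copositive forms of degree three and four

Call a form of any degree *copositive* if it is nonnegative on the orthant. The obstruction of Section 4 disappears when the dual may use such forms.

**Lemma 7.** *Let $p$ be arbitrary and $(Y_1,\dots,Y_m)\in\mathcal F^p_m$. For a given $\pi$, let $d_k(x)$ be the distance from $x$ to the subspace $L_k$ in (3). There are $\varepsilon,c_0>0$ such that, for all $\pi$ and $k$,*
$$Y_k[x]\ge\varepsilon\,d_k(x)^2-c_0\,d_{k-1}(x)\qquad\forall x\in K_\pi\cap\Delta_p. \tag{18}$$

**Proof.** Write $L_{k-1}\cap K_\pi=T\mathbb R^r_+$, and let $\mathcal T$ be the set of zeros of the copositive matrix $T^\top Y_kT$. For $\tau\in\mathcal T$ we have $T\tau\in L_k$. So Proposition 2 applies to $T^\top(Y_k-\varepsilon\Pi_{L_k^\perp})T$ for small $\varepsilon$, and $Y_k[x]\ge\varepsilon d_k(x)^2$ on $L_{k-1}\cap K_\pi$.

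By Hoffman's error bound, a point $x\in K_\pi$ lies within $O(d_{k-1}(x))$ of this cone. Quadratic forms are Lipschitz on bounded sets, which gives (18). $\square$

This estimate is of the same kind as the error bounds of Luo and Sturm [13].

**Theorem 4.** *For all $p$ and $m$, each of the following is equivalent to $(Y_1,\dots,Y_m)\in\mathcal F^p_m$.*

*(a) There are $c\ge0$ and $U_k^\pi\in\mathcal P(p)$, with $U_0^\pi=0$, such that for all $\pi$ and $k$,*
$$(\mathbf e^\top x)\big(U^\pi_{k-1}[x]+cr^2\big)+r\,(Y_k-U^\pi_k)[x]\ge0\qquad\forall x\in K_\pi,\ r\ge0.$$

*(b) There is $c\ge0$ such that*
$$\sum_{k=1}^mw_kY_k[x]+c\sum_{k=1}^{m-1}\Big(g_kw_{k+1}+(w_{k+1}-g_kw_k)^2\Big)\ge0\qquad\forall x\in\Delta_p,\ w\ge\mathbf e,\ g\ge0.$$

*Consequently, for every $p$, the exact dual (1) can be written with copositive cubic forms. It can also be written with one copositive quartic form in $(p+1)^2$ variables and one additional scalar unknown.*

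**Proof.** (a) Suppose (a) holds, $x\in K_\pi$ and $U^\pi_{k-1}[x]=0$. Dividing by $r$ and letting $r\downarrow0$ gives $Y_k[x]\ge U_k^\pi[x]\ge0$. Membership follows by induction, as in Lemma 1. Conversely, (18) gives (a) with $U_k^\pi=\varepsilon\Pi_{L_k^\perp}$ and $c=c_0^2/(4\varepsilon)$.

(b) Suppose (b) holds. Take $w_k=\theta^{3^{m-k}}$ and $g_k=w_{k+1}/w_k$, and let $\theta\to\infty$. The second sum tends to zero, and the first nonzero $Y_k[x]$ dominates the first sum. So that number is positive.

Conversely, (18) and $d_0=0$ give
$$\sum_kw_kY_k[x]\ge\sum_{k<m}\big(\varepsilon w_kd_k^2-c_0w_{k+1}d_k\big)\ge-\frac{c_0^2}{4\varepsilon}\sum_{k<m}\frac{w_{k+1}^2}{w_k}.$$
The $k$th term of the second sum in (b) is at least $w_{k+1}^2/(4w_k)$. Its first summand shows this when $g_kw_k\ge w_{k+1}/2$, and its second summand shows it otherwise, since $w_k\ge1$. So (b) holds with $c=c_0^2/\varepsilon$.

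Finally, substituting $x=T_\pi x'$ turns (a) into copositivity of cubic forms. Constraints of lower degree become cubic after multiplication by the sum of the variables. In (b), substitute $w=\mathbf e+w'$ and homogenize with $\mathbf e^\top x$. This gives a quartic form in $p+2m-1$ variables, which is $(p+1)^2$ for the value of $m$ in Proposition 1. All coefficients are linear in the unknowns. $\square$

## 6 Conclusions and future work

CQ-free duality is not symmetric between the copositive and completely positive cones. Copositive problems of every order have an exact extended dual over completely positive cones [10, 11]. Completely positive problems have one over copositive cones exactly up to order seven. From order eight on, three is the least degree of copositive forms that suffices, and degree four gives a dual of polynomial size.

Theorem 2 concerns duals in which the primal constraints enter through linear combinations. It does not exclude reformulations computed separately for each instance, nor duals that also use completely positive constraints. We do not know whether an exact extended dual of the latter kind exists for $p\ge8$, or whether cubic forms allow one of polynomial size.
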